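# Square-Root Trust for Smooth Statistics in the Hybrid Model of Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear statistics in the hybrid model of differential privacy (DP), where $m$ users trust a curator and $n$ users require local privacy. All users hold independent $d$-bit records from one distribution, and all receive pure $\epsilon$-DP with $\epsilon\le1$. We consider every statistic whose influence function is bounded and Lipschitz in total variation. This class includes U-statistics of fixed order with arbitrary bounded kernels. We show that the curator can privately reduce any such statistic to a single mean with error $\tilde O(d/(\epsilon m))$, although its own sampling error is of order $m^{-1/2}$. One bit from each local user then gives root mean squared error $\tilde O(d/(\epsilon m))+O(1/(\epsilon\sqrt n))$. For constant $\epsilon$, therefore, $\tilde O(d\sqrt n)$ trusting users yield the $n^{-1/2}$ rate of a curator whom everyone trusts. We then prove that the dependence on $m$ and $n$ is optimal for this class, up to logarithmic factors, when $4\log_2(n+1)+8\le d\le m\le n$. This holds even with unlimited interaction and no privacy for the trusting users. Finally, we exhibit a pairwise statistic on $O(\log n)$-bit records for which local users alone have constant error, and for which no protocol beats $m^{-1/2}$ unless the curator speaks before the local users finish. Our general protocol is not computationally efficient. For pairwise statistics it can be run in time polynomial in $m$, $n$ and the domain size.

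## 1 Introduction

Differential privacy [10] is usually deployed under one of two trust models. In the trusted-curator model (TCM), users give their records to a curator, who releases a private summary. In the local model (LM), each user randomizes her own record. The LM asks for less trust, but it is less accurate, and some tasks require exponentially more users [15].

The hybrid model [2] allows a small group to opt in to the TCM while everyone else remains in the LM. Avent, Dubey and Korolova [1] asked how much this helps for the mean of a bounded variable. Their known-variance estimator beats both non-hybrid baselines, but with Laplace noise and $\epsilon\le1$ it does so by a factor of at most $16/7$ in mean squared error. They also proposed mean estimation as a building block for more complex hybrid algorithms. Beimel et al. [4] constructed particular tasks with larger gains, and asked which other algorithms can exploit the combination of the two groups.

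We give a general answer for smooth statistics. In the hybrid model, each of them *reduces to the mean of one bounded variable*. The LM group pays for the first-order error, which decays as $n^{-1/2}$. The TCM group pays only for a second-order error, which decays as $1/m$. As a result, $m$ trusting users can do the work of about $m^2$.

**Contributions.** All results concern iid records from a domain of size at most $2^d$, with the same distribution in both groups and $\epsilon\le1$.

- We give an $\epsilon$-DP algorithm that turns $m$ records into an affine approximation of any $B$-smooth statistic (Definition 2.1), with error $\tilde O(Bd/(\epsilon m))$. One round of randomized response then gives total error $\tilde O(Bd/(\epsilon m))+O(1/(\epsilon\sqrt n))$ (Sections 3 and 4).
- We show that the minimax error for $B$-smooth statistics is $B/m+(m+\epsilon^2n)^{-1/2}$, up to a factor $\tilde O(d/\epsilon)$ on the first term and a constant on the second. This assumes $B\le\sqrt m$ and $4\log_2(n+1)+8\le d\le m$. For constant $B,\epsilon$ and such $d=O(\log n)$, the number of trusting users needed for the $n^{-1/2}$ rate is $\tilde\Theta(\sqrt n)$ (Section 5).
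- We apply the result to U-statistics, smooth functions of arbitrarily many means, optimal risks of strongly convex learning problems, and black-box estimators with small bias and sensitivity (Section 6).
- We prove that communication from the curator to the LM group is necessary for this gain, and that a polynomial dependence on $d$ is unavoidable (Section 7).

## 2 Preliminaries

In this section, we fix the privacy model and the class of statistics, and then discuss earlier work.

### 2.1 Differential Privacy Background

A mechanism is $\epsilon$-DP if replacing one record changes the probability of any event by a factor of at most $e^\epsilon$. Adding Laplace noise of scale $\Delta/\epsilon$ to a function that one record can change by at most $\Delta$ satisfies this definition [10].

In a *hybrid protocol* [4], a referee exchanges messages with a curator, who holds $m$ records, and with $n$ LM users, who hold one record each. Any number of rounds is allowed, and users may speak repeatedly. The estimate is the last entry of the transcript. The protocol is $\epsilon$-DP if the whole transcript is $\epsilon$-DP in each of the $m+n$ records. It is *open* if this is required only for the LM records. We take messages to be discrete. The real numbers sent by our curator can be rounded to multiples of $1/m$ without affecting any asymptotic bound.

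### 2.2 Problem Setting

Records are iid from an unknown distribution $P$ on a finite set $\mathcal X$, and $d=\lceil\log_2|\mathcal X|\rceil\ge1$. We write $\langle g,P\rangle=\sum_xg(x)P(x)$. The point mass at $x$ is $\delta_x$, and the empirical distribution of a dataset $S$ is $P_S$. A *statistic* is a real function $\theta$ of the distribution.

**Definition 2.1.** A statistic $\theta$ is *$(G,H)$-smooth* if there are functions $\psi_P:\mathcal X\to[-G,G]$ such that, for all $P,Q$,
$$\theta(Q)-\theta(P)=\int_0^1\langle\psi_{P+t(Q-P)},Q-P\rangle\,dt,\qquad \|\psi_P-\psi_Q\|_\infty\le H\|P-Q\|_1 .$$
For $B\ge1$, we say *$B$-smooth* for $(1,B)$-smooth.

The definition immediately gives
$$|\theta(Q)-\theta(P)|\le G\|Q-P\|_1,\qquad |\theta(Q)-\theta(P)-\langle\psi_P,Q-P\rangle|\le\tfrac H2\|Q-P\|_1^2. \tag{1}$$
The *influence function* is $\varphi_P(x)=\langle\psi_P,\delta_x-P\rangle$. It differs from $\psi_P$ by a constant, and $|\varphi_P|\le2$ when $G=1$.

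Smoothness is measured in the distribution, so no regularity in the records is needed. For example, let $K:\mathcal X^2\to[-1,1]$ be any symmetric kernel. The *pairwise statistic* $\theta(P)=\frac12\mathbb E\,K(X,X')$, with $X,X'$ independent draws from $P$, is $1$-smooth with $\psi_P(x)=\mathbb E\,K(x,X')$.

**Measuring Utility.** Let $\mathrm{rms}(Z)=(\mathbb EZ^2)^{1/2}$. The *error* of an estimator $\tilde\theta$ is $\sup_P\mathrm{rms}(\tilde\theta-\theta(P))$. Unlike [1], we compare with the population value, so sampling error is included. Throughout, $0<\epsilon\le1$, $C$ denotes a universal constant, and
$$\Gamma=\frac{(d+\log m)\sqrt{\log m}}{\epsilon}.$$

### 2.3 Related Work

**Comparison to Avent, Dubey and Korolova [1].** Their estimators average two independent estimates, and no information passes from the TCM group to the LM group. In ours, the TCM group determines which variable the LM group averages. Theorem 7.1 shows that this change is necessary. Their work allows the groups' distributions to differ, while ours covers only the homogeneous setting.

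**Non-Hybrid Estimation of Nonlinear Statistics.** Smith [22] showed that a broad class of estimators can be privatized at optimal rates in the TCM, and Chaudhuri et al. [7] treat U-statistics there. In the LM, Bell et al. [5] handle pairwise statistics under regularity assumptions, or for arbitrary kernels using secure computation between pairs of users.

The closest algorithmic work is that of Ghazi et al. [13]. Their three-round LM protocol first computes a rough estimate and then corrects it. It attains the $n^{-1/2}$ rate for a pairwise statistic once $n$ exceeds a polynomial in the kernel's factorization norm $\gamma_2$. That norm can be exponential in $d$, and our bounds do not involve it.

Correcting an estimate by the mean of its influence function is the classical one-step method [23]. Influence functions and two-stage procedures have been used under local privacy in [6, 9, 17]. Our contribution is to show that a small private curator can supply the first step for every smooth statistic, with finite-sample guarantees and matching lower bounds.

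**Private Query Release.** Section 4 builds on the median mechanism [21] and the exponential mechanism [19]. Fitzsimons [12] and Zou [24] recently obtained the square-root rate for *linear* queries under pure DP. We borrow from [12] the idea of taking an upper envelope of transcript probabilities. We borrow from [24] the idea of bounding the curvature of their logarithms. We adapt both to nonlinear queries, using Maurey's sparsification argument [20].

**Other Works in Hybrid Trust Models.** BLENDER [2] and the select-then-estimate protocol of [4] also let the curator choose what the LM group measures, each for one specific task. Beimel et al. [4] further show that the hybrid model adds little for simple hypothesis testing, and that some constructed tasks need interaction. Lowy et al. [18] show that public data does not improve on the natural baselines, asymptotically and in the worst case, for mean estimation. Kohen and Sheffet [16] study learning when the groups' distributions differ. Our hard instances use parities and subspaces, as is common in statistical query lower bounds [11, 15].

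## 3 DP Estimators

In this section, we describe the non-hybrid baselines and then define our estimator.

### 3.1 Baseline Non-hybrid DP Estimators

The *TCM-Only* estimator adds Laplace noise of scale $2/(\epsilon m)$ to $\theta(P_S)$, where $S$ is the curator's dataset. It is $\epsilon$-DP by (1).

**Lemma 3.1.** For $B$-smooth $\theta$, the TCM-Only estimator has error at most $1/\sqrt m+2B/m+3/(\epsilon m)$.

*Proof.* See Appendix A.

The *Full-LM* baseline treats all users as local. It admits no general guarantee: by Theorem 7.1, it can have constant error until the number of users is exponential in $d$.

### 3.2 The Linearized Hybrid Estimator

**Definition 3.2.** Split the curator's records into $S_1$ and $S_2$, of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$. The *linearized hybrid* (LH) estimator has three steps.

1. The curator runs the algorithm of Theorem 4.1 on $S_1$ and publishes an estimate $g:\mathcal X\to[-2,2]$ of $\varphi_P$.
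2. The curator publishes $b=\theta(P_{S_2})-\langle g,P_{S_2}\rangle+Y$, where $Y$ is Laplace noise of scale $6/(\epsilon m_2)$.
3. Let $\kappa=(e^\epsilon+1)/(e^\epsilon-1)$. LM user $i$, holding $x_i$, sends $\xi_i\in\{\pm1\}$ with $\mathbb E\xi_i=g(x_i)/(2\kappa)$.

The estimate is $\tilde\theta_{LH}=b+\frac{2\kappa}{n}\sum_i\xi_i$.

The analysis rests on the following bound. Note that (1) does not give it directly, because $\|P_S-P\|_1$ is typically close to $2$ on a large domain.

**Lemma 3.3.** If $\theta$ is $B$-smooth and $S\sim P^m$, then
$$\mathrm{rms}\big(\theta(P_S)-\theta(P)-\langle\varphi_P,P_S-P\rangle\big)\le 13B/m .$$

*Proof.* See Appendix A.

**Theorem 3.4 (Reduction to a mean).** Let $\theta$ be $B$-smooth and $m\ge4$. Steps 1 and 2 are $\epsilon$-DP, and for every $P$,
$$\mathrm{rms}\big(b+\langle g,P\rangle-\theta(P)\big)\le CB\Gamma/m .$$

*Proof.* Step 1 is $\epsilon$-DP in $S_1$. Given $g$, one record of $S_2$ changes $b-Y$ by at most $2/m_2+4/m_2$. Hence Step 2 is $\epsilon$-DP in $S_2$.

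For accuracy, write
$$b+\langle g,P\rangle-\theta(P)=\big[\theta(P_{S_2})-\theta(P)-\langle\varphi_P,P_{S_2}-P\rangle\big]+\langle\varphi_P-g,\,P_{S_2}-P\rangle+Y. \tag{2}$$
The first term has rms at most $13B/m_2$, and the last has rms at most $9/(\epsilon m_2)$. Since $g$ is independent of $S_2$, the second moment of the middle term is
$$\mathbb E\,\mathrm{Var}_P(\varphi_P-g)/m_2\le\mathbb E\|\varphi_P-g\|_\infty^2/m_2 .$$
By Theorem 4.1, this is at most $CB^2\Gamma^2/m^2$. ∎

**Theorem 3.5.** For $B$-smooth $\theta$, $m\ge4$ and $n\ge1$, the LH estimator is $\epsilon$-DP and has error at most
$$\frac{CB\Gamma}{m}+\frac{5}{\epsilon\sqrt n}.$$

*Proof.* Each $\xi_i$ is $\epsilon$-DP, since $(1+1/\kappa)/(1-1/\kappa)=e^\epsilon$. Given $g$, the variables $2\kappa\xi_i$ are independent, with mean $\langle g,P\rangle$ and standard deviation at most $2\kappa\le5/\epsilon$. Now apply Theorem 3.4. ∎

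The middle term of (2) explains the gain. It is the product of two errors, each of order $m^{-1/2}$: the error in $g$, and the sampling error of $S_2$. Any estimator of the mean $\langle g,P\rangle$ may be used in place of Step 3.

## 4 Private Release of the Influence Function

In this section, we construct Step 1. Here and in Appendix B, $m$ denotes the number of records given to that step.

**Theorem 4.1.** Let $\theta$ be $B$-smooth and $m\ge2$. There is an $\epsilon$-DP algorithm that, on $S\sim P^m$, outputs $g:\mathcal X\to[-2,2]$ with
$$\mathbb E\|g-\varphi_P\|_\infty^2\le \frac{CB^2\,d\,(d+\log m)\log m}{\epsilon m}.$$

The algorithm uses the parameters
$$\Lambda=d+\lceil\log_2m\rceil,\qquad L=4\Lambda,\qquad N=\Big\lfloor\frac{\epsilon m}{50}\Big\rfloor,\qquad s=\Big\lfloor\frac N{2Ld}\Big\rfloor .$$
If $s=0$, it outputs $g=0$. Otherwise, let $T=sd+1$ and $\eta=9B\sqrt{\ln(4T)/s}$. With $\tau=s^{-1/2}$, we approximate $\varphi_P(x)$ by the finite difference
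$$q_x(P)=\frac{\theta((1-\tau)P+\tau\delta_x)-\theta(P)}{\tau}. \tag{3}$$

**A Non-private Search.** The search takes a distribution $Q$ and maintains a set of candidate datasets, initially all of $\mathcal X^s$. Round $t$ proceeds as follows.

1. For each $x$, let $g_t(x)$ be the lower median of $q_x(P_D)$ over the remaining candidates $D$.
2. Give each action $(x,\sigma)\in\mathcal X\times\{\pm1\}$ the score $\sigma(q_x(Q)-g_t(x))$. Give the action "stop" the score $2\eta$.
3. Choose an action with probability proportional to $\exp(L\cdot\text{score}/\eta)$.
4. If the action is $(x,\sigma)$, keep only the candidates with $\sigma(q_x(P_D)-g_t(x))>0$.

The search ends when it chooses "stop" or when no candidate remains. At most half of the candidates survive each round, so there are at most $T$ rounds.

Let $y$ be the sequence of actions, and let $p_Q(y)$ be its probability. The finite set of possible sequences does not depend on $Q$. The last median function depends only on $y$, and we denote it by $g^y$.

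**Making the Search Private.** Composing the $T$ selections would give accuracy only of order $m^{-1/3}$. We instead treat the sequence as a whole. For a dataset $A$ with at most $N$ records, define
$$F_A(y)=\max_{Z\in\mathcal X^{N-|A|}}p_{P_{(A,Z)}}(y).$$
This is the largest probability of $y$ over all completions of $A$ to $N$ records. On input $S$, the algorithm samples $y$ with probability proportional to
$$W_S(y)=\sum_{I\subseteq[m],\ |I|\le N}(\epsilon/2)^{|I|}\,F_{S_I}(y),$$
where $S_I$ consists of the records indexed by $I$. It outputs $g^y$, clipped to $[-2,2]$.

Privacy holds because deleting a record from $A$ can only increase $F_A$. Accuracy holds because $\ln p_Q(y)$ is nearly convex in $Q$, which limits how much the maximum can inflate the total mass.

*Proof of Theorem 4.1.* See Appendix B.

## 5 Optimality of the Hybrid Estimator

In this section, we show that neither term of Theorem 3.5 can be substantially improved as a function of $m$, $n$ and $B$, apart from switching to TCM-Only when that baseline is better.

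**Theorem 5.1.** Let $\mathcal X=\{0,1\}^d$, $4\log_2(n+1)+8\le d\le m$ and $1\le B\le\sqrt m$. Let $\mathcal E^*$ be the supremum, over $B$-smooth statistics, of the best error of an $\epsilon$-DP hybrid protocol. Then
$$\frac1{400}\left(\frac Bm+\frac1{\sqrt{m+\epsilon^2n}}\right)\le\mathcal E^*\le C\left(\frac{B\Gamma}m+\frac1{\sqrt{m+\epsilon^2n}}\right).$$
The lower bound also holds for open protocols.

*Proof.* For the upper bound, use the better of Lemma 3.1 and Theorem 3.5. For the lower bound, see Appendix C.

**Corollary 5.2.** Fix $B$ and $\epsilon$, and let $4\log_2(n+1)+8\le d=O(\log n)$. To estimate every $B$-smooth statistic on $\{0,1\}^d$ with error $O(n^{-1/2})$, it is sufficient to have $m=O(\sqrt n\log^{3/2}n)$ and necessary to have $m=\Omega(\sqrt n)$.

*Proof.* Apply Theorem 5.1. Values of $m$ below $\max\{d,B^2\}$ are covered because additional records cannot increase the optimal error. ∎

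In this regime, the fraction of users who must opt in vanishes as $n^{-1/2}$, up to logarithmic factors. A curator working alone needs $\Omega(n)$ records for the same accuracy.

## 6 Hybrid Estimator Applications

In this section, we list four families to which Theorem 3.5 applies. In each case, replace the stated $B$ by $1$ if it is smaller.

**U-statistics.** For any $h:\mathcal X^r\to[-1,1]$, let $\theta(P)=\frac1r\mathbb E\,h(X_1,\dots,X_r)$. Take $\psi_P(x)$ to be the average over $i$ of $\mathbb E[h]$ with the $i$th argument fixed to $x$. Changing the laws of the other arguments one at a time shows that $B=r-1$ suffices.

**Functions of Many Means.** Let $\theta(P)=F(\langle f_1,P\rangle,\dots,\langle f_k,P\rangle)$ with $|f_j|\le1$. Suppose that $\|\nabla F\|_1\le1$ and $\|\nabla F(u)-\nabla F(u')\|_1\le B\|u-u'\|_\infty$. By the chain rule, $\theta$ is $B$-smooth, whatever the value of $k$. An example is the soft maximum $F(u)=B^{-1}\ln\sum_je^{Bu_j}$.

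**Optimal Risks.** Let $\theta(P)=\min_w\mathbb E f(w,X)$ over a compact convex set in any dimension. Suppose that $|f|\le1$ and that each $f(\cdot,x)$ is $\lambda$-Lipschitz and $\mu$-strongly convex. Danskin's theorem gives $\psi_P(x)=f(w_P,x)$, where $w_P$ is the minimizer. Strong convexity gives $\|w_P-w_Q\|\le\lambda\|P-Q\|_1/\mu$. Hence $B=\lambda^2/\mu$ suffices.

**Black-Box Estimators.** Let $f:\mathcal X^r\to\mathbb R$ change by at most $1/r$ when one record is replaced. Suppose that each such change itself varies by at most $2B/r^2$ when a different record is replaced. This always holds with $B=r$. Then $P\mapsto\mathbb E f(X_1,\dots,X_r)$ is $B$-smooth. To see this, fix $x_0$ and take
$$\psi_P(x)=\sum_i\mathbb E\big[f(X\text{ with }X_i=x)-f(X\text{ with }X_i=x_0)\big].$$
Each of the $r(r-1)$ pairs of positions contributes at most $B\|P-Q\|_1/r^2$ to $\|\psi_P-\psi_Q\|_\infty$.

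In particular, suppose that $r=m$, $B=O(1)$, and $f$ estimates some parameter with bias $O(1/m)$. Then the LH estimator estimates that parameter with error $O(\Gamma/m+1/(\epsilon\sqrt n))$.

The algorithm of Section 4 enumerates exponentially many objects. For pairwise statistics, this can be avoided.

**Corollary 6.1.** For any pairwise statistic, the guarantee of Theorem 3.5 is attainable in time polynomial in $m$, $n$ and $|\mathcal X|$, in the computational model of [24].

*Proof.* Zou [24, Theorem 2] gives a polynomial-time $\epsilon$-DP algorithm that answers $k$ linear queries with values in $[0,1]$ on $m_1$ records. For $\beta<1/2$, its maximum error is at most $C\sqrt{\log(2|\mathcal X|/\beta)\log(2k)/(\epsilon m_1)}$ with probability $1-\beta$.

Apply it with $\beta=1/m$ to the $|\mathcal X|$ queries $(1+K(x,\cdot))/2$, then rescale and clip. Together with Hoeffding's inequality, this gives $g$ with
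$$\mathbb E\|g-\psi_P\|_\infty^2\le Cd(d+\log m)/(\epsilon m).$$
The constant $\psi_P-\varphi_P$ cancels in (2), so this $g$ can be used in Step 1. ∎

## 7 Necessity of Inter-group Interaction

For means, [1] showed that the groups need not interact. In this section, we show that this fails already for a pairwise statistic.

Let $\mathcal X=\{0,1\}\times\mathbb F_2^{2k}$, so that $d=2k+1$, and define
$$\theta_{IP}(P)=\sum_{a,a'}P(0,a)\,P(1,a')\,(-1)^{a\cdot a'}.$$
This is a pairwise statistic, with a kernel that vanishes when the two first bits agree. Call a protocol *LM-first* if the LM users send all of their messages before receiving anything that depends on the curator's data. They may interact freely with the referee before then.

**Theorem 7.1.** Let $m\ge0$ and $k\ge2\log_2(n+1)+12$. A protocol for $\theta_{IP}$ has error at least $1/(256\sqrt{m+1})$ in each of the following cases.

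(a) It is open and LM-first.

(b) It is $\epsilon$-DP, with arbitrary interaction, and $k\ge2\log_2(n+1)+12+3\epsilon m$.

*Proof.* See Appendix C.

Part (a) covers both baselines. For constant $\epsilon$, $m\le n$ and $k=\lceil2\log_2(2n+1)\rceil+12$, we obtain the following comparison.

| Protocol | Error for $\theta_{IP}$ |
|---|---|
| All $m+n$ users in the LM | $\Omega(1)$ |
| TCM group only | $\Omega(m^{-1/2})$ |
| Both groups, LM-first | $\Omega(m^{-1/2})$ |
| LH estimator | $\tilde O(1/m)+O(n^{-1/2})$ |

At $m=\lceil\sqrt n\log^{3/2}n\rceil$, the improvement in mean squared error over the better baseline is therefore $\tilde\Omega(\sqrt n)$.

**The Role of the Dimension.** In part (b), take $\epsilon=1$, $n=m^2$ and $d=\Theta(m)$. It follows that any general bound of the form $\tilde O(d^a/m+n^{-1/2})$ requires $a\ge1/2$. We achieve $a=1$.

This cost comes entirely from protecting the TCM users. An open curator can publish $g=\varphi_{P_{S_1}}$ and omit $Y$. By (2) and inequality (5) below, the error is then $O(B/m+1/(\epsilon\sqrt n))$ for every $d$.

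## 8 Conclusions

For iid data on a finite domain, a private curator can reduce every smooth statistic to one mean at a cost that is second order in its sampling error. With fixed privacy and smoothness parameters, $\tilde O(d\sqrt n)$ trusting users then give the full-population rate. We showed that the square root is necessary for this class, and that the curator must communicate with the LM group to attain it.

Three questions remain open. The optimal exponent of $d$ lies between $1/2$ and $1$. Our $B/m$ lower bound uses a non-polynomial statistic, so pairwise statistics may admit error below $1/m$ when $n\gg m^2$. Finally, Step 2 relies on the two groups having the same distribution, and we have not studied what survives when they differ.

## Appendix A: Estimator Error Proofs

We use two standard facts about a function of $k$ independent variables that changes by at most $c$ when one variable changes. Its variance is at most $kc^2/4$ (Efron–Stein). It deviates from its mean by at least $u$ with probability at most $2e^{-2u^2/(kc^2)}$ (McDiarmid).

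Call $\Phi$ *$H$-semiconvex* if there are vectors $a_Q$ such that, for all distributions $Q,Q'$,
$$\Phi(Q')\ge\Phi(Q)+\langle a_Q,Q'-Q\rangle-\tfrac H2\|Q'-Q\|_1^2 .$$
By (1), a $(G,H)$-smooth statistic and its negative are both $H$-semiconvex.

**Lemma A.1.** Let $Q=\nu+\sum_iw_i\delta_{X_i}$ be a random distribution, where the measure $\nu\ge0$ and the weights $w_i\ge0$ are fixed and the $X_i$ are independent. If $\Phi$ is $H$-semiconvex, then
$$\mathbb E\Phi(Q)\ge\Phi(\mathbb EQ)-2H\sum_iw_i^2 .$$

*Proof.* Start from $\mathbb EQ$, and replace the law of $X_i$ by $\delta_{X_i}$ for one $i$ at a time. In step $i$, the linear term has conditional mean zero and the quadratic term is at most $\frac H2(2w_i)^2$. ∎

**Lemma A.2.** Let $\theta$ be $B$-smooth and $0<\tau\le1$. Then $q_x$ in (3) is $(3B,2B/\tau)$-smooth, and $|q_x(P)-\varphi_P(x)|\le2B\tau$.

*Proof.* Let $P'=(1-\tau)P+\tau\delta_x$, so that $\|P'-P\|_1\le2\tau$. The second claim follows from (1). A gradient of $q_x$ at $P$ is
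$$\frac{(1-\tau)\psi_{P'}-\psi_P}{\tau}=\frac{\psi_{P'}-\psi_P}\tau-\psi_{P'} .$$
The right side is bounded by $2B+1\le3B$. The left side is $(2B/\tau)$-Lipschitz in $P$. ∎

**Proof of Lemma 3.1.** The bias of $\theta(P_S)$ is at most $2B/m$ by Lemma A.1. One record changes it by at most $2/m$, so its variance is at most $1/m$. The noise has rms $2\sqrt2/(\epsilon m)$. ∎

**Proof of Lemma 3.3.** Let $S=(X_1,\dots,X_m)$ and
$$Q_i=\frac{m-i}{m}P+\frac1m\sum_{j\le i}\delta_{X_j},$$
so that $Q_0=P$ and $Q_m=P_S$. Since $\psi_Q-\varphi_Q$ is constant, the quantity to be bounded equals
$$\sum_i\big[\theta(Q_i)-\theta(Q_{i-1})-\langle\psi_{Q_{i-1}},Q_i-Q_{i-1}\rangle\big]+\frac1m\sum_i\langle\varphi_{Q_{i-1}}-\varphi_P,\ \delta_{X_i}-P\rangle. \tag{4}$$
By (1), the first sum is at most $m\cdot\frac B2(2/m)^2=2B/m$ in absolute value.

Next, fix $x$ and $i$, and use $q_x$ with $\tau=m^{-1/2}$. Lemmas A.1 and A.2 give $|\mathbb Eq_x(Q_i)-q_x(P)|\le4B/\sqrt m$. One record changes $q_x(Q_i)$ by at most $6B/m$, so its standard deviation is at most $3B/\sqrt m$. Passing from $q_x$ to $\varphi$ costs $2B/\sqrt m$ at each of $Q_i$ and $P$. Hence
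$$\mathrm{rms}\big(\varphi_{Q_i}(x)-\varphi_P(x)\big)\le11B/\sqrt m. \tag{5}$$
The terms of the second sum in (4) are martingale differences. By (5) and the independence of $X_i$ and $Q_{i-1}$, each has second moment at most $121B^2/m$. The second part of (4) therefore has rms at most $11B/m$. ∎

## Appendix B: Proof of Theorem 4.1

If $s=0$, then $\epsilon m\le450\Lambda d$. The claimed bound is then trivial, because $|\varphi_P|\le2$.

Assume $s\ge1$. Then $N\ge2Lds$ and $T\le m$. By Lemma A.2, each $q_x$ is $(3B,2B\sqrt s)$-smooth. Lemma A.1 and McDiarmid's inequality give, for every $Q$, $k\ge1$ and $\lambda>0$,
$$\Pr_{D\sim Q^k}\Big[|q_x(P_D)-q_x(Q)|\ge\frac{4B\sqrt s}{k}+5B\sqrt{\frac\lambda k}\Big]\le2e^{-\lambda}. \tag{6}$$
We write $q(Q)$ for the function $x\mapsto q_x(Q)$.

**Privacy.** Let $S$ and $S'$ differ in position $i$. Let $W^\circ(y)$ be the part of $W_S(y)$ coming from sets $I\not\ni i$. It is the same for $S'$.

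For $I\ni i$, we have $F_{S_I}\le F_{S_{I\setminus\{i\}}}$, because a completion may restore the deleted record. Thus both $W_S$ and $W_{S'}$ lie between $W^\circ$ and $(1+\epsilon/2)W^\circ$. After normalization, their ratio is at most $(1+\epsilon/2)^2\le e^\epsilon$.

**The search is accurate.** We claim that, for every $Q$,
$$p_Q\big(\|g^y-q(Q)\|_\infty>3\eta\big)\le T(2|\mathcal X|+1)e^{-L}. \tag{7}$$
Except with this probability, every chosen action has score greater than the maximum score minus $\eta$. Fix a sequence $y$ with this property.

Since "stop" has score $2\eta$, every chosen action $(x,\sigma)$ has score greater than $\eta$. Such an action keeps every candidate $D$ with $|q_x(P_D)-q_x(Q)|\le\eta$.

Now draw $D\sim Q^s$. By (6) with $k=s$ and $\lambda=\ln(4T)$, this condition fails in any given round with probability at most $1/(2T)$. Some candidate therefore survives all rounds, so $y$ ends with "stop". In that round, every score is less than $3\eta$. This proves (7).

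**The log-likelihood is semiconvex.** Fix $y$ and put $\beta=L/\eta\le L\sqrt s/(9B)$. The medians are determined by $y$. So $\ln p_Q(y)$ is a sum of at most $T$ terms of the form
$$\beta u_{a^*}(Q)-\ln\sum_ae^{\beta u_a(Q)},$$
where $a^*$ is the chosen action. Each score $u_a$ is $(G,H)$-smooth with $G=3B$ and $H=2B\sqrt s$. The first part is therefore $\beta H$-semiconvex.

For the second part, let $r=\|Q'-Q\|_1$, and draw $a$ with probability proportional to $e^{\beta u_a(Q)}$. By (1) and Hoeffding's lemma,
$$\ln\frac{\sum_ae^{\beta u_a(Q')}}{\sum_ae^{\beta u_a(Q)}}=\ln\mathbb E_a\,e^{\beta(u_a(Q')-u_a(Q))}\le\beta\,\mathbb E_a\langle\nabla u_a(Q),Q'-Q\rangle+\frac{\beta H+\beta^2G^2}{2}r^2 .$$
Hence $\ln p_Q(y)$ is $H_0$-semiconvex, with
$$H_0=T(2\beta H+\beta^2G^2)\le T\Big(\frac{4Ls}9+\frac{L^2s}9\Big)\le2ds^2L^2\le\frac{N^2}{2d}. \tag{8}$$

**Completions add little mass.** Let $A$ have $N-j$ records, and put $k=\lceil j/d\rceil$. For $Z'\in\mathcal X^k$, define
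$$Q(A,Z')=\frac1N\sum_{x\in A}\delta_x+\frac jNP_{Z'},$$
where the last term is omitted if $j=0$.

Suppose $j\ge1$. Fix $y$, and let $Z$ be a completion attaining $F_A(y)$. Draw $Z'\sim P_Z^k$. Then $\mathbb EQ(A,Z')=P_{(A,Z)}$. The $k$ random atoms have total weight $j/N$, and each has weight at most $d/N$. Lemma A.1 and (8) give
$$\mathbb E\ln p_{Q(A,Z')}(y)\ge\ln F_A(y)-2H_0\,\frac{jd}{N^2}\ge\ln F_A(y)-j .$$
Therefore $F_A(y)\le e^j\sum_{Z'}p_{Q(A,Z')}(y)$, which also holds for $j=0$. There are at most $2^{j+d}$ choices of $Z'$. So, for any set $\mathcal B$ of sequences,
$$\sum_{y\in\mathcal B}F_A(y)\le2^d(2e)^j\max_{Z'}p_{Q(A,Z')}(\mathcal B). \tag{9}$$

**Accuracy of the private algorithm.** Let $\mathcal B=\{y:\|g^y-q(P)\|_\infty>5\eta\}$. The sets with $|I|=N$ show that
$$\sum_yW_S(y)\ge\binom mN(\epsilon/2)^N\quad\text{for every }S.$$
Also, since $N\le\epsilon m/50$,
$$\frac{\binom m{N-j}(\epsilon/2)^{N-j}}{\binom mN(\epsilon/2)^N}\le\Big(\frac{2N}{\epsilon(m-N)}\Big)^j\le\Big(\frac2{49}\Big)^j .$$
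Take the expectation over $S\sim P^m$. Using (9) and $4e/49\le1/4$, we get
$$\Pr[y\in\mathcal B]\le2^d\sum_{j=0}^N4^{-j}\ \mathbb E_{A\sim P^{N-j}}\max_{Z'}p_{Q(A,Z')}(\mathcal B). \tag{10}$$
The terms with $j>\Lambda$ contribute at most $2^d4^{-\Lambda}/3\le1/(3m)$.

For $j\le\Lambda$, extend $A$ to a sample $A^+\sim P^N$. Apply (6) with $k=N$ and $\lambda=L$, and take a union bound over $x$. This gives $\|q(P_{A^+})-q(P)\|_\infty\le\eta$, except with probability $2^{d+1}e^{-L}$. Moreover, for every $Z'$,
$$\|q(Q(A,Z'))-q(P_{A^+})\|_\infty\le3B\cdot 2j/N\le\eta .$$
Together with (7), this bounds the expectation in (10) by
$$2^{d+1}e^{-L}+T(2^{d+1}+1)e^{-L}\le m2^{d+3}e^{-L}.$$
These terms thus contribute at most $11m4^de^{-4\Lambda}\le1/(2m)$. Hence $\Pr[y\in\mathcal B]\le1/m$.

Outside $\mathcal B$, Lemma A.2 gives $\|g^y-\varphi_P\|_\infty\le6\eta$, and clipping cannot increase this distance. On $\mathcal B$, the clipped output is within $4$ of $\varphi_P$. So
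$$\mathbb E\|g-\varphi_P\|_\infty^2\le36\eta^2+16/m .$$
Finally, $s\ge\epsilon m/(1600\Lambda d)$, so $\eta^2\le CB^2\Lambda d\log m/(\epsilon m)$. ∎

## Appendix C: Lower Bound Proofs

Let $U$ be uniform on $\mathcal X$, and write TV for total variation distance. We use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the following two-point bound. Suppose that $\theta$ is constant on each of two priors over $P$, that the two values differ by $\Delta$, and that the resulting transcripts have $\mathrm{TV}\le1/2$. Under one of the priors, the estimate is then off by at least $\Delta/2$ with probability at least $1/4$. So the error is at least $\Delta/4$.

Since the parties use independent coins, the probability of a transcript $\omega$ factors as
$$w(\omega,S)\prod_{i=1}^n\ell_i(\omega,x_i).$$
For every possible $\omega$, privacy of LM user $i$ gives $\ell_i(\omega,x)\le e^\epsilon\ell_i(\omega,x')$. Define
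$$f_{i,\omega}=\frac{\ell_i(\omega,\cdot)}{\langle\ell_i(\omega,\cdot),U\rangle}-1,\qquad\text{so that}\qquad\|f_{i,\omega}\|_\infty\le e^\epsilon-1\le2\epsilon .$$
Changing the law of user $i$'s record from $U$ to $Q$ multiplies the probability of $\omega$ by $1+u_i$, where
$$u_i=\langle f_{i,\omega},Q-U\rangle\ge-1 .$$

**Lemma C.1.** Let $(Q,S)$ have any joint law. In world 1, the LM records are iid from $Q$. In world 0, they are iid from $U$. The two laws of $(Q,S,\omega)$ are within TV distance $\sum_i\mathbb E_0|u_i|$, where $\mathbb E_0$ is the expectation in world 0.

*Proof.* The distance equals $\mathbb E_0\big(1-\prod_i(1+u_i)\big)_+$. Since every $u_i\ge-1$, we have $\prod_i(1+u_i)\ge1-\sum_i|u_i|$. ∎

### Proof of the Lower Bound in Theorem 5.1

For nonzero $v\in\{0,1\}^d$, let $\chi_v(x)=(-1)^{v\cdot x}$ and $P_v=U\cdot(1+\rho\chi_v)$. We choose $\rho$ separately for each term. The theorem follows by averaging the two resulting bounds.

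**The term $(m+\epsilon^2n)^{-1/2}$.** Bounds of this type are known [4, 8, 14], and we include a short proof. Fix $v$. The statistic $\theta(P)=\langle\chi_v,P\rangle$ is $B$-smooth, and its values at $U$ and $P_v$ differ by $\rho$.

Condition on $S$, and let the LM records be uniform. With $Q=P_v$, we have $|u_i|\le2\epsilon\rho$. For every $J\subseteq[n]$, the product $\prod_{i\in J}(1+u_i)$ is a likelihood ratio and has mean $1$. By inclusion–exclusion, $\mathbb E\prod_{i\in J}u_i=0$ for every nonempty $J$. Hence
$$\mathbb E\prod_i(1+u_i)^2\le\mathbb E\prod_i(1+4\epsilon^2\rho^2+2u_i)=(1+4\epsilon^2\rho^2)^n .$$
The curator's records contribute a factor $(1+\rho^2)^m$ to the second moment of the likelihood ratio of $(S,\omega)$. Taking $\rho^2=1/(4(m+4\epsilon^2n))$ gives $\chi^2\le e^{1/4}-1$, so $\mathrm{TV}\le1/2$. The error is at least $\rho/4\ge1/(16\sqrt{m+\epsilon^2n})$.

**The term $B/m$.** Let $M=2^d-1$. Define a linear map by $\mathsf W\mu=(\langle\chi_v,\mu\rangle)_{v\ne0}$. It satisfies $\|\mathsf W\mu\|_d\le2\|\mu\|_1$, where $\|\cdot\|_d$ is the $\ell_d$ norm. Put
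$$a=2d/B,\qquad h(z)=\sqrt{a^2+\|z\|_d^2},\qquad\theta(P)=\tfrac12\big(h(\mathsf WP)-a\big).$$

We first check smoothness. For $d\ge2$, the gradient of $E(z)=\frac12\|z\|_d^2$ has dual norm $\|z\|_d$, and it is $(d-1)$-Lipschitz from $\ell_d$ to its dual [3]. Thus $\nabla h=\nabla E/h$ has dual norm at most $1$. The identity
$$\nabla h(z)-\nabla h(z')=\frac{\nabla E(z)-\nabla E(z')}{h(z)}+\nabla h(z')\,\frac{h(z')-h(z)}{h(z)}$$
shows that $\nabla h$ is $(d/a)$-Lipschitz. So $\psi_P=\frac12\mathsf W^{\top}\nabla h(\mathsf WP)$ is bounded by $1$, and its Lipschitz constant is at most $2d/a=B$.

Now take $\rho^2=d/(4m)$. The assumptions give $\rho\le1/2$ and $\rho\le a$. We have $\theta(U)=0$ and, for every $v$,
$$\theta(P_v)=\tfrac12\big(\sqrt{a^2+\rho^2}-a\big)\ge\frac{\rho^2}{6a}=\frac B{48m}.$$
We compare $U$ with $P_v$ for a uniformly random $v$. Let $L_v(S)=\prod_{x\in S}(1+\rho\chi_v(x))$. Under $U^m$, we have $\mathbb EL_v^2=(1+\rho^2)^m$ and $\mathbb EL_vL_{v'}=1$ for $v\ne v'$. Put
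$$\zeta^2=\frac{(1+\rho^2)^m}M\le\frac{e^{d/4}}{2^d-1}\le2^{-d/2}.$$
The mixture law of $S$ has $\chi^2$-divergence at most $\zeta^2$ from $U^m$, so their TV distance is at most $\zeta/2$. The posterior $\pi_S(v)\propto L_v(S)$ satisfies, under the mixture,
$$\mathbb E\|\pi_S\|_2=\frac1M\,\mathbb E_{U^m}\Big(\sum_vL_v^2\Big)^{1/2}\le\zeta .$$

Apply Lemma C.1 with $Q=P_v$. In world 0, the law of $v$ given $(S,\omega)$ is $\pi_S$. Also, $u_i$ is $\rho$ times the Fourier coefficient of $f_{i,\omega}$ at $v$. Cauchy–Schwarz and Parseval's identity therefore give
$$\mathbb E_0|u_i|\le2\epsilon\,\mathbb E\|\pi_S\|_2\le2\zeta .$$
We can now replace first the LM records and then the curator's records by uniform ones. This changes the transcript by at most
$$2n\zeta+\zeta/2\le2(n+1)2^{-d/4}\le1/2$$
in TV. The error is therefore at least $B/(192m)$. Neither part of the proof used privacy of the curator. ∎

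### Proof of Theorem 7.1

Let $V$ be a uniformly random $k$-dimensional subspace of $\mathbb F_2^{2k}$. Then $V^\perp$ has the same law. Let $R_V$ be the equal mixture of the uniform distributions on $\{0\}\times V$ and $\{1\}\times V^\perp$, and set $Q_{V,p}=pR_V+(1-p)U$. Direct computation gives
$$\theta_{IP}(Q_{V,p})=\tfrac14\big(p+(1-p)2^{-k}\big)^2 .$$
We compare $p=\frac12$ with $p=\frac12+\rho$, where $\rho=1/(8\sqrt{m+1})$. The two values of the statistic differ by at least $\rho/8$.

Fix $f:\mathbb F_2^{2k}\to[-1,1]$. By symmetry, all nonzero vectors are equally likely to lie in $V$, and so are all pairs of distinct nonzero vectors. The average of $f$ over $V\setminus\{0\}$ therefore has the same mean and variance as in sampling $2^k-1$ nonzero vectors without replacement. In particular, its variance is at most $1/(2^k-1)$. Accounting for the zero vector changes its deviation from the overall average by at most $4\cdot2^{-k}$. The same holds for $V^\perp$. So, for every fixed $f:\mathcal X\to[-1,1]$,
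$$\mathbb E_V|\langle f,Q_{V,p}-U\rangle|\le(2^k-1)^{-1/2}+4\cdot2^{-k}\le3\cdot2^{-k/2}. \tag{11}$$

Apply Lemma C.1 with $Q=Q_{V,p}$ and $S\sim Q^m$.

In case (a), the functions $f_{i,\omega}$ depend only on the part of the transcript that precedes the curator's involvement. In world 0, that part is independent of $V$. By (11),
$$\sum_i\mathbb E_0|u_i|\le6n2^{-k/2}\le0.1 .$$

In case (b), fix any dataset $S_0$. By group privacy, the world-0 probability of $\omega$ given $S$ is at most $e^{\epsilon m}$ times its probability given $S_0$. The latter does not depend on $V$. By (11),
$$\sum_i\mathbb E_0|u_i|\le6ne^{\epsilon m}2^{-k/2}\le0.1 .$$

In world 0, the transcript depends on $p$ only through $S$. The dataset $S$ depends on $p$ only through $m$ independent coins of bias $p$, which select the mixture components. The two world-0 transcripts are therefore within TV distance
$$\tfrac12\sqrt{(1+4\rho^2)^m-1}\le0.13 .$$
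The two real transcripts are then within $0.1+0.13+0.1<1/2$. The error is at least $\rho/32=1/(256\sqrt{m+1})$. ∎
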